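# Tight Certificates for Explainable Graph Neural Networks against Graph Perturbation Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable graph neural network (XGNN) reports the $k$ edges behind a prediction, and a few edge flips can be enough to replace them. XGNNCert (Li et al., 2025) counters this by voting over $T$ subgraphs. It certifies a number $M^*$ of flips under which the label and at least $\lambda$ of these edges survive. Its authors left open whether $M^*$ is tight.

We show that it is not, and introduce `ProbeCert`, a family of certificates for the same model that are never smaller than $M^*$. Each is the largest certificate possible from the base-model calls it makes. The first needs no additional calls and gains a factor of up to $2(k-\lambda+1)$, which is sharp. The last equals the true maximal perturbation size. In between, for any fixed $\varepsilon>0$, polynomially many calls certify every budget $M$ whose worst-case vote margin exceeds $\varepsilon M$. The certificate $M^*$ has this property only for $\varepsilon\ge4$. Our number of calls is optimal up to a constant factor. The running time is polynomial for bounded $k-\lambda$ and quasi-polynomial in general, and the latter is necessary under the Almost-Exponential Time Hypothesis.

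## 1 Introduction

An XGNN accompanies the label of a graph with a small set of *explanatory edges* (Ying et al., 2019; Luo et al., 2020). These explanations are fragile: an attacker can change most of the reported edges with a few flips while keeping the label (Li et al., 2024).

Li et al. (2025) gave the first certified defense, XGNNCert. It hashes the node pairs into $T$ buckets, builds one hybrid subgraph per bucket, and lets the subgraphs vote on the label and on the edges. One flip changes one subgraph, so a vote gap above $2M$ survives $M$ flips. To our knowledge, the resulting bound $M^*$ remains the best deterministic guarantee for this problem. Whether it is tight is posed as an open question in footnote 7 of that paper.

The gap argument can lose in two ways. First, it lets one corrupted subgraph demote every explanatory edge and promote every competitor, although the subgraph contains only some of them. Second, it lets a single flip force an arbitrary response from the base models. For label certificates against poisoning, Mohgaonkar et al. (2026) address the second loss by solving a knapsack problem. Explanations are harder. A successful attack must lift $d=k-\lambda+1$ competitors above $d$ explanatory edges simultaneously, and must pay to insert any competitor that is absent.

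`ProbeCert` addresses both losses in three steps. It evaluates the base models on all versions of each subgraph within $r$ flips. It then finds the joint worst case consistent with these evaluations. Finally, it certifies every budget below the cost of that worst case. The defended model is unchanged, so its clean accuracy is unchanged too. We make three contributions.

- We give certificates $M^*\le M^{(0)}\le M^{(1)}\le\cdots$ that end at the true maximal perturbation size. Each is optimal for its calls, and $M^{(r)}$ certifies every $M$ whose worst-case margin exceeds $2M/(r+1)$ (Theorem 4).
- We obtain almost the same margin guarantee for all $k$ and $\lambda$ in quasi-polynomial time (Theorem 5).
- We determine how loose $M^*$ can be, and prove lower bounds that match our number of calls and nearly match our quasi-polynomial running time (Theorems 6–8).

## 2 Background and Problem Formulation

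**XGNNCert:** Let $G=(\mathcal V,\mathcal E)$ have at least $k$ edges, let $\mathcal E_C$ be the set of all $N$ node pairs, and let $\mathcal C$ be a set of at least two labels. We identify graphs on $\mathcal V$ with their edge sets. Fix rational $p,\gamma\in(0,1)$.

A hash function partitions $\mathcal E_C$ into buckets $B_1,\dots,B_T$, and we put $b=\max_i|B_i|$. Each index $i$ has a set $S_i\subseteq[T]\setminus\{i\}$ of size $q=\lfloor pT\rfloor$ and a *padding* $P_i=\bigcup_{j\in S_i}B_j$. The buckets and paddings form the *design*, which is fixed before any attack. When the pairs in $X$ are flipped, the $i$-th hybrid subgraph is

$$H_i(X)=P_i\cup\big((\mathcal E\triangle X)\cap B_i\big).$$

It depends only on $X_i=X\cap B_i$. A design is *separated* if $P_i$ and $P_j$ differ outside $B_i\cup B_j$ whenever $i\ne j$. Hybrid subgraphs with different indices then never coincide.

Let $f$ be the base classifier and $g$ the base explainer, both deterministic. Let $y$ be the plurality label of the clean subgraphs $H_i(\emptyset)$. The *response* to a graph $H$ is the pair $(c,A)$, where $c=f(H)$ and $A$ is the following *ballot*. If $c\ne y$, then $A=\emptyset$. Otherwise $A$ contains the edges whose importance under $g(H,y)$ is at least the $\lceil\gamma|H|\rceil$-th largest. Evaluating the base models on one graph is a *call*.

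Let $n_c$ count the subgraphs labeled $c$, and let $n_e$ count the ballots containing $e$. Ties favor smaller indices. Numbering labels and pairs from $0$, we encode this rule by the *scores*

$$s_c=n_c-c/|\mathcal C|,\qquad s_e=n_e-e/N.$$

The explanation $\mathcal E_k$ consists of the $k$ edges of $G$ with the largest clean scores.

**Adversarial Attack on XGNN:** We use the threat model of Li et al. (2025), in which explanatory edges are not deleted. An *attack* is thus a set $X\subseteq\mathcal E_C\setminus\mathcal E_k$. Given $1\le\lambda\le k$, it *succeeds* if it changes the label or leaves fewer than $\lambda$ edges of $\mathcal E_k$ in the explanation. Put $d=k-\lambda+1$. Using the scores after the attack, define

$$
\begin{aligned}
\mu_f(X)&=s_y-\max_{c\ne y}s_c,\\
\mu_g(X)&=\big(\lambda\text{-th largest score in }\mathcal E_k\big)-\big(d\text{-th largest score in }(\mathcal E\triangle X)\setminus\mathcal E_k\big),
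\end{aligned}\tag{1}
$$

where a nonexistent $d$-th largest score is $-\infty$. The *margin* $\mu(X)=\min\{\mu_f(X),\mu_g(X)\}$ is never zero, and $X$ succeeds exactly when $\mu(X)<0$. Margins are *stable*: for fixed $X$, changing every score by at most $u$ changes each finite margin by at most $2u$.

**Problem Formulation:** Budgets range over $\{0,\dots,N\}$.

**Definition 1** (Maximal perturbation size). The worst-case margin at budget $M$ is $\mu^*(M)=\min_{|X|\le M}\mu(X)$. The maximal perturbation size is $M^*_\lambda=\max\{M:\mu^*(M)>0\}$.

**Definition 2** (Sound and $\varepsilon$-complete certificate). A certificate is *sound* if its value never exceeds $M^*_\lambda$. It is *$\varepsilon$-complete* if its value is at least $M$ whenever $\mu^*(M)>\varepsilon M$.

*Remark:* A sound and $0$-complete certificate equals $M^*_\lambda$. An $\varepsilon$-complete certificate can miss a safe budget $M$ only if some attack within that budget comes within $\varepsilon M$ votes of succeeding.

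To state the certificate of Li et al. (2025, Theorem 3), use the clean scores. Let $l$ be the $\lambda$-th best edge of $\mathcal E_k$. Let $\bar{\mathcal E}_M$ contain the $M$ best non-edges, or all of them if there are fewer. Let $h_M$ be the $d$-th best pair in $\bar{\mathcal E}_M\cup(\mathcal E\setminus\mathcal E_k)$. Then

$$M^*=\max\{M:\ \mu_f(\emptyset)>2M\ \text{ and }\ s_l-s_{h_M}>2M\}.\tag{2}$$

## 3 ProbeCert: Our Tight Certificate for XGNNs

We first describe the calls that `ProbeCert` makes, then the worst case that they leave open, and finally the guarantee.

### 3.1 Probing the Hybrid Subgraphs

Fix a depth $r\ge0$. The *probes* are the graphs $H_i(X_i)$ with $i\in[T]$, $X_i\subseteq B_i\setminus\mathcal E_k$ and $|X_i|\le r$. Their number is at most

$$Q_r=\sum_{i=1}^T\sum_{j=0}^r\binom{|B_i|}{j}\le T\min\{(b+1)^r,2^b\}.$$

At depth $0$ they are the $T$ graphs that XGNNCert already evaluates.

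On an unprobed graph $H$, we know only that the response $(c,A)$ is *admissible*. This means that either $c\ne y$ and $A=\emptyset$, or $c=y$, $A\subseteq H$ and $|A|\ge\gamma|H|$. Every admissible response is produced by some base models: set $f(H)=c$, and give importance $1$ to $A$ and $0$ to the other edges.

### 3.2 Joint Worst Case of Classification and Explanation

A *depth-$r$ scenario* consists of an attack $X$ and an admissible response for each $H_i(X)$, where the response must be the true one whenever $|X_i|\le r$. Its size is $|X|$, and its margin is computed from its responses by (1). We define

$$M^{(r)}=\max\{M:\text{ every depth-}r\text{ scenario of size at most }M\text{ has positive margin}\}.\tag{3}$$

**Theorem 3** (Bounded number of unprobed subgraphs). *For every attack $X$, at most $u=\lfloor|X|/(r+1)\rfloor$ indices satisfy $|X_i|>r$. Every depth-$r$ scenario with attack $X$ has margin at least $\mu(X)-2u$.*

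*Proof.* The sets $X_i$ are disjoint, which gives the first claim. Each response contributes $0$ or $1$ to each vote count. The scenario's scores therefore differ from the true scores under $X$ by at most $u$, and stability gives the second claim. ∎

### 3.3 Certified Robustness Guarantee

**Theorem 4** (Tight certified perturbation size). *For every graph, design, pair of base models, $k$, $\lambda$ and $r$, the following hold.*

*(a) Soundness and dominance:*
$$M^*\le M^{(0)}\le M^{(1)}\le\dots\le M^{(b)}=M^*_\lambda.$$

*(b) Completeness: if $\mu^*(M)>2\lfloor M/(r+1)\rfloor$, then $M^{(r)}\ge M$. In particular, $M^{(r)}$ is $\frac2{r+1}$-complete.*

*(c) Tightness: if the design is separated, some base models agree with $f,g$ on all probes and have maximal perturbation size exactly $M^{(r)}$. Hence no sound certificate based on these calls is larger.*

*(d) Computation: $M^{(r)}$ can be computed deterministically with at most $Q_r$ calls and $|\mathcal C|\,Q_r\,(NT)^{O(d)}$ further time.*

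*Proof.* See Appendix A.1. ∎

The next theorem removes $d$ from the exponent.

**Theorem 5** (Explanations of any size). *For every $r\ge0$ and rational $\eta\in(0,1]$, there is a deterministic sound certificate that is at least $M^*$ and is $\big(\frac2{r+1}+\eta\big)$-complete. For all $k$ and $\lambda$, it uses at most $Q_r$ calls and $|\mathcal C|\,(NQ_r)^{O(\eta^{-2}\log N)}$ further time.*

*Proof.* See Appendix A.2. ∎

*Remark:*

- Both theorems need only black-box access to the base models and no retraining.
- If $b=O(\log N)$ and $d$ is bounded, Theorem 4 computes $M^*_\lambda$ exactly in polynomial time. A uniformly random hash has $b=O(\log N)$ with high probability when $T\ge N/\log N$.
- For such a hash, $\mathbb E[Q_b]=T(1+1/T)^N\le Te^{N/T}$. Li et al. (2025) use $T=70$ on molecules with about 21 nodes. For 21 nodes, fewer than 1,410 calls in expectation determine $M^*_\lambda$. With $k=6$, there are more than $9\times10^{10}$ attacks of size six.

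## 4 Evaluation

Our evaluation is mathematical, and we report no experiments. Table 1 summarizes the comparison.

| Certificate | Calls | Further time, for fixed $r,\eta$ | $\varepsilon$-complete for |
|---|---|---|---|
| $M^*$ (Li et al., 2025) | $T$ | polynomial | $\varepsilon=4$ and no smaller value |
| $M^{(0)}$ | $T$ | polynomial for bounded $d$ | $\varepsilon=2$ |
| $M^{(r)}$ | $O(Tb^r)$ | polynomial for bounded $d$ | $\varepsilon=2/(r+1)$ |
| Theorem 5 | $O(Tb^r)$ | quasi-polynomial | $\varepsilon=2/(r+1)+\eta$ |
| $M^{(b)}$ | at most $T2^b$ | $2^b\cdot$ polynomial for bounded $d$ | $\varepsilon=0$ |

*Table 1: Sound certificates for the same voting model.*

### 4.1 Setup

**Designs:** Put $\xi=(1-\gamma)/8$. A separated design is *balanced* if:

- $q,b\ge4k/\xi$;
- every bucket has at least $b/2$ pairs;
- every index lies in between $(1-\xi)q$ and $(1+\xi)q$ of the sets $S_i$.

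Let $\chi$ be the largest number of sets $S_i\cup\{i\}$ that contain two given distinct indices.

The design of Li et al. (2025) has independent uniformly random sets $S_i$. Model its hash as uniformly random, fix $k$, and let $T\to\infty$ and $N/(T\log T)\to\infty$. With probability tending to one, the design is balanced and $\chi=(p^2+o(1))T$. The counting conditions follow from Chernoff and union bounds. Separation follows because $S_i$ and $S_j$ agree outside $\{i,j\}$ with probability at most $1/\binom{T-1}{q}$.

**Complexity assumption:** The Almost-Exponential Time Hypothesis (Almost-ETH; Manurangsi, 2026) states that, for every $\delta>0$, 3SAT on $n$ variables has no $O(2^{n^{1-\delta}})$-time algorithm. It is weaker than ETH, which that paper reports as refuted. We use Almost-ETH only in Theorem 8(b,c).

### 4.2 Evaluation Results

#### 4.2.1 Comparison with the Original Certificate

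**Theorem 6** (Looseness of $M^*$).

*(a) The certificate $M^*$ is $4$-complete, and is not $\varepsilon$-complete for any $\varepsilon<4$.*

*(b) On a balanced design, every input satisfies $M^{(0)}<2dM^*+3d$. Some input satisfies*
$$M^{(0)}\ge2dM^*-2d^2\chi-1\quad\text{and}\quad M^*\ge\frac{\xi q}{2d}-2.$$

*(c) On a balanced design, for every integer $1\le u\le\xi q/2$, some input has $M^*=u-1$, $M^*_\lambda=N$, and $M^{(r)}=(r+1)u-1$ for all $r<b/2$.*

*Proof.* See Appendix A.4 for (b,c) and Appendix A.5 for (a). ∎

For the random design, the input in (b) has $M^{(0)}/M^*\ge2d-4d^3p/\xi-o(1)$. The factor $2d$ is therefore sharp as $p\to0$. By (c), the ratio $M^*_\lambda/M^*$ is unbounded for every $p$.

#### 4.2.2 Complexity Analysis of ProbeCert

**Theorem 7** (Optimal number of calls). *Fix $\varepsilon\in(0,2)$ and let $t=\lceil2/\varepsilon\rceil-1$. Then $M^{(t)}$ is sound and $\varepsilon$-complete with $O(Tb^t)$ calls. On every balanced design with sufficiently large $q$ and $b$, every sound and $\varepsilon$-complete black-box certificate needs $\Omega(Tb^t)$ calls on some input. This also holds for randomized certificates that may err with probability $1/3$. The constants depend only on $\varepsilon,p,\gamma$.*

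*Proof.* See Appendix A.4. ∎

**Theorem 8** (Limits on running time). *Let the input, of length $n$, consist of $G$, $k$, $\lambda$, the design, and circuits for $f$ and $g$.*

*(a) Computing $M^*_\lambda$ is NP-hard.*

*(b) Under Almost-ETH, no deterministic polynomial-time sound certificate is $\varepsilon$-complete for any fixed $\varepsilon<4$.*

*(c) Under Almost-ETH, there is $\varepsilon_0>0$ such that, for every $\delta>0$, no deterministic sound and $\varepsilon_0$-complete certificate runs in time $n^{O((\log n)^{1-\delta})}$.*

*Proof.* See Appendix A.5. ∎

Thus, under Almost-ETH, $M^*$ is optimal in one sense: its constant $4$ is the best possible in polynomial time over all designs and unbounded $d$. Bounding $d$, or allowing quasi-polynomial time, makes every positive constant attainable.

## 5 Related Work

**Certified explanations and set-valued outputs:** The hybrid subgraphs, voting rules and threat model are those of Li et al. (2025). Randomized smoothing gives probabilistic overlap guarantees for saliency maps (Levine et al., 2019) and multi-label predictions (Jia et al., 2022). Tightness over all base models consistent with the observations is the standard used by Cohen et al. (2019).

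**Voting-based certified defenses:** Partitioning and voting certify labels against poisoning (Levine & Feizi, 2021), graph perturbations (Xia et al., 2024; Li & Wang, 2025) and graph poisoning (Gosch et al., 2026). These works do not certify explanations.

**Tighter aggregation of votes:** Two works are closest to Theorem 4. Chen et al. (2022) observe that the same corrupted voters must serve all attacked outputs, and obtain a tight, NP-hard collective certificate for bagging. Mohgaonkar et al. (2026) drop the assumption that one perturbation controls a voter, and combine per-partition white-box certificates by a multiple-choice knapsack. We use both ideas, and the label part of our dynamic program is essentially that knapsack. Our additions are the treatment of top-$k$ overlap with inserted competitors, the sharp trade-off between calls and completeness, and the upper and lower bounds on time. Related questions for elections are studied as destructive bribery and robustness of approval rules (Yang, 2020; Faliszewski et al., 2026).

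**Quasi-polynomial algorithms and hardness:** Theorem 5 combines enumeration of sparse approximations (Lipton et al., 2003; Barman, 2015) with path rounding of flows (Raghavan & Thompson, 1987). We apply the rounding to blocks of buckets so that the budget and the number of competitors are preserved exactly. Theorem 8 rests on the densest-subgraph results of Braverman et al. (2017) and Manurangsi (2026).

## 6 Conclusion

The certificate of XGNNCert is not tight. `ProbeCert` replaces it by certificates that are optimal for their calls and that end at the true maximal perturbation size. For fixed $\varepsilon<2$, $\varepsilon$-complete certification takes $\Theta(Tb^{\lceil2/\varepsilon\rceil-1})$ calls. Measuring the gain on trained explainers remains future work.

## A Proofs

### A.1 Proof of Theorem 4

**(a)** A depth-$0$ scenario of size at most $M$ changes at most $M$ responses, so it changes each score by at most $M$. It also inserts at most $M$ edges, so the $d$-th largest *clean* score in $(\mathcal E\triangle X)\setminus\mathcal E_k$ is at most $s_{h_M}$. Its margin is therefore at least $\min\{\mu_f(\emptyset),s_l-s_{h_M}\}-2M$. Taking $M=M^*$ gives $M^*\le M^{(0)}$.

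True responses are admissible, so every depth-$(r+1)$ scenario is a depth-$r$ scenario. This gives monotonicity. At depth $b$, the scenarios are exactly the attacks with their true responses, so $M^{(b)}=M^*_\lambda$.

**(b)** By Theorem 3, every scenario of size at most $M$ has margin at least $\mu^*(M)-2\lfloor M/(r+1)\rfloor$.

**(c)** If $M^{(r)}=N$, use $f$ and $g$. Otherwise take a scenario of size $M^{(r)}+1$ with negative margin. By separation, its graphs $H_i(X)$ with $|X_i|>r$ are distinct from each other and from all probes. Redefine the base models on these graphs to give the scenario's responses. The probes are unchanged, and hence so are $y$, $\mathcal E_k$ and $M^{(r)}$. The attack $X$ now succeeds, and by (a) no smaller attack does.

**(d)** We compute the smallest size of a scenario with negative margin, treating the two margins separately.

The $\lambda$-th best edge of $\mathcal E_k$ is the best of its $d$ worst edges. So the explanation margin is negative if and only if there are sets

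$$D\subseteq\mathcal E_k,\quad R\subseteq(\mathcal E\triangle X)\setminus\mathcal E_k,\quad|D|=|R|=d,\quad\min_{e\in R}s_e>\max_{e\in D}s_e.\tag{4}$$

Enumerate the at most $N^{2d}$ choices of $D\subseteq\mathcal E_k$ and $R\subseteq\mathcal E_C\setminus\mathcal E_k$, and put $W=D\cup R$. An *option* for bucket $i$ is a pair $(|X_i|,A_i\cap W)$, where $X_i$ and the ballot $A_i$ are allowed in a scenario and $R\cap B_i\subseteq\mathcal E\triangle X_i$.

Options with $|X_i|\le r$ are read from the probes. For the others, suppose $X_i$ makes $\alpha$ insertions and $\beta$ deletions. It must insert every non-edge of $R\cap B_i$ and delete no edge of $\mathcal E_k\cup R$. The possible values are exactly those with

$$|(R\cap B_i)\setminus\mathcal E|\le\alpha\le|B_i\setminus\mathcal E|,\qquad0\le\beta\le|(B_i\cap\mathcal E)\setminus(\mathcal E_k\cup R)|,\qquad\alpha+\beta>r.$$

The resulting subgraph has $h=|H_i(\emptyset)|+\alpha-\beta$ edges and meets $W$ in $W_i=W\cap(P_i\cup B_i)$. A set $Z\subseteq W_i$ equals $A_i\cap W$ for an admissible response if and only if

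$$Z=\emptyset\quad\text{or}\quad h-|W_i\setminus Z|\ge\gamma h.$$

Indeed, any label other than $y$ gives $Z=\emptyset$, and the largest ballot meeting $W$ in $Z$ is $H_i(X)\setminus(W_i\setminus Z)$. All these options can thus be listed by checking at most $(b+1)^24^d$ triples $(\alpha,\beta,Z)$.

Choices in different buckets are independent. For $v\in\{0,\dots,T\}^W$, let $C_i[v]$ be the least total size of options for buckets $1,\dots,i$ whose votes on $W$ sum to $v$. Set $C_0[0]=0$, and let all other entries of $C_0$ and all out-of-range entries be $\infty$. Then

$$C_i[v]=\min_{\text{options }(\kappa,Z)\text{ for }i}\big(C_{i-1}[v-\mathbf 1_Z]+\kappa\big).\tag{5}$$

Minimize $C_T[v]$ over the vectors $v$ whose scores satisfy the inequality in (4), and then over $(D,R)$.

For the label margin, run the same recursion for each $c\ne y$ with the two counters $(n_y,n_c)$, and require $s_c>s_y$ at the end. Here a bucket with $|B_i\setminus\mathcal E_k|>r$ offers any label at size $r+1$, in addition to its probed options. This takes $|\mathcal C|Q_r(NT)^{O(1)}$ time.

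Finally, $M^{(r)}$ is the smallest size found minus one, or $N$ if none is found. The total time is as claimed. ∎

### A.2 Proof of Theorem 5

Fix a budget $M\ge1$ and put $U=\lfloor M/(r+1)\rfloor$. For $|X_i|\le r$, let $a_i(X_i)\in\{0,1\}^N$ be the indicator of the true ballot. For $|X_i|>r$, let every coordinate of $a_i(X_i)$ be $1/2$. With $s$ the vector of clean edge scores, put

$$v_i(X_i)=a_i(X_i)-a_i(\emptyset)\in[-1,1]^N,\qquad\sigma(X)=s+\sum_iv_i(X_i).$$

Let $\tilde\mu(X)$ be the explanation margin computed from $\sigma(X)$, which needs only the probes. For $|X|\le M$, the vector $\sigma(X)$ is within $U/2$ of the true scores in every coordinate. By stability,

$$\mu_g(X)-U\le\tilde\mu(X)\le\mu_g(X)+U.\tag{6}$$

**Lemma 9.** *In time $(NQ_r)^{O(\eta^{-2}\log N)}$, one can find an attack $\hat X$ with $|\hat X|\le M$ and $\tilde\mu(\hat X)\le\min_{|X|\le M}\tilde\mu(X)+\eta M$.*

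*Proof.* Put $\delta=\eta/8$ and $L=\lceil2\delta^{-2}\ln(4N)\rceil$, so that $2Ne^{-\delta^2L/2}\le1/2$. If $M\le L$, enumerate all attacks of size at most $M$.

Assume $M>L$. We generate a list of attacks of size at most $M$, including $\emptyset$, and return one with least $\tilde\mu$. Let $X^\circ$ be a true minimizer. We may assume that $\tilde\mu(X^\circ)$ is finite. Below, to *guess* means to enumerate all possibilities.

*Step 1: guess the scores.* The vector $\sigma(X^\circ)-s$ is a sum of $M$ vectors of the form $v_i(\cdot)$, after padding with zero vectors. Sample $L$ of these summands independently and uniformly, call them $u_1,\dots,u_L$, and put $z=s+\frac ML\sum_ju_j$. By Hoeffding's inequality, a given coordinate of $z-\sigma(X^\circ)$ exceeds $\delta M$ in absolute value with probability at most $2e^{-\delta^2L/2}$. Hence some sample satisfies

$$\|z-\sigma(X^\circ)\|_\infty\le\delta M.\tag{7}$$

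Guess $z$ among at most $(Q_r+T)^L$ possibilities.

*Step 2: guess the competitors.* Let $\theta$ be the $d$-th largest value of $\sigma(X^\circ)$ on $(\mathcal E\triangle X^\circ)\setminus\mathcal E_k$. Put

$$Y=\{e\notin\mathcal E_k:z_e\ge\theta-\delta M\}.$$

This is one of at most $N+1$ upper level sets of $z$, so we can guess it. By (7), $\mathcal E\triangle X^\circ$ contains at least $d$ pairs of $Y$. Call $|Y\cap B_i\cap(\mathcal E\triangle X_i)|$ the *count* of $X_i$.

*Step 3: guess the blocks.* Split $[T]$ into $L$ intervals, possibly empty, each containing at most $\lceil M/L\rceil\le2M/L$ indices with $X^\circ_i\ne\emptyset$. Guess these blocks. For each block $j$, also guess the total size $\kappa_j$ and total count $\nu_j$ of $X^\circ$ on it. There are at most $((T+1)(N+1)^2)^L$ guesses. Keep those with $\sum_j\kappa_j\le M$ and $\sum_j\nu_j\ge d$.

*Step 4: solve a linear program.* For each bucket, list all probed sets $X_i$, and one unprobed representative for each attainable pair of size and count. The representatives are found by enumerating how many non-edges in $Y$, edges in $Y$ and other pairs are flipped. All unprobed sets in a bucket have the same vector $v_i$, so nothing is lost.

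For block $j$, build a layered acyclic graph. A vertex records the current bucket and three running totals: size, count and number of nonempty sets $X_i$. An arc selects a listed $X_i$ and carries the vector $v_i(X_i)$. Join the final vertices with size $\kappa_j$, count $\nu_j$ and at most $\lceil M/L\rceil$ nonempty sets to a sink by arcs carrying zero. This graph has size polynomial in $NQ_r$. The vectors along any source–sink path sum to a point of $[-2M/L,2M/L]^N$.

By linear programming, look for one unit source–sink flow per block such that $s$ plus the flow-weighted sum of all arc vectors is within $\delta M$ of $z$ in $\ell_\infty$. Discard the guess if there is no solution. For the correct guesses, $X^\circ$ provides a solution by (7).

*Step 5: round.* Write each flow as a convex combination of polynomially many paths. Add to the list every attack obtained by choosing one of these paths per block. This gives $(NQ_r)^{O(L)}$ attacks. Each has size at most $M$ and leaves at least $d$ pairs of $Y$ present.

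Suppose the paths are drawn independently according to their weights. By Hoeffding's inequality, a given coordinate deviates from its mean by more than $2\delta M$ with probability at most

$$2\exp\Big(-\frac{2(2\delta M)^2}{L(4M/L)^2}\Big)=2e^{-\delta^2L/2}.$$

So for the correct guesses, some listed $X$ has $\|\sigma(X)-z\|_\infty\le3\delta M$.

For this $X$, (7) shows that the $\lambda$-th largest score in $\mathcal E_k$ exceeds its value under $X^\circ$ by at most $4\delta M$. At least $d$ present pairs of $Y$ have score at least $\theta-4\delta M$. Hence $\tilde\mu(X)\le\tilde\mu(X^\circ)+8\delta M$. Since $Q_r\ge T$, the total time is $(NQ_r)^{O(L)}$. ∎

*Accept* $M$ if both of the following hold:

1. Every depth-$r$ scenario of size at most $M$ has positive label margin. This is decided by the label recursion in Appendix A.1.
2. $\tilde\mu(\hat X)>U+\eta M$.

If $M$ is accepted, Lemma 9 gives $\tilde\mu(X)>U$ for all $|X|\le M$. Then $\mu_g(X)>0$ by (6), and $\mu_f(X)>0$ by condition 1. Thus $M\le M^*_\lambda$.

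Conversely, suppose $\mu^*(M)>2U+\eta M$. Theorem 3 gives condition 1, and (6) gives condition 2. Output the maximum of $M^*$ and all accepted budgets. ∎

### A.3 Realizing Prescribed Votes

In our examples, only a small set $W$ of pairs matters. We call the other pairs *fillers*. They serve to bring the ballots up to the required size.

**Lemma 10.** *Take a balanced design and a set $W$ of at most $2k$ pairs. There are sets $F_i\subseteq P_i\setminus W$, with no pair in more than $(1-3\xi)q$ of them, that have the following property. For any sets $Z_i(X_i)\subseteq W$, some base models with $f\equiv y$ give each $H_i(X)$ the ballot $F_i\cup(Z_i(X_i)\cap H_i(X))$.*

*Proof.* We have $\xi|B_j|\ge2k$, so $|B_j\setminus W|\ge(1-\xi)|B_j|$. Order $B_j\setminus W$ cyclically. For each $i$ with $j\in S_i$ in turn, put the next $\lceil(\gamma+\xi)|B_j|\rceil\le(1-6\xi)|B_j|$ pairs into $F_i$. Each pair is used at most

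$$\frac{(1+\xi)(1-6\xi)}{1-\xi}\,q+1\le(1-4\xi)q+1\le(1-3\xi)q$$

times. Since $\xi|P_i|\ge\xi qb/2\ge b$, we also have

$$|F_i|\ge(\gamma+\xi)|P_i|\ge\gamma|H_i(X)|.$$

The ballots are therefore admissible, and separation lets us assign them independently. We let $g$ ignore its label argument and return constant importances on all other graphs. ∎

With $f\equiv y$, the label margin of every attack exceeds $T-1\ge q$.

### A.4 Proofs of Theorem 6(b,c) and Theorem 7

**Upper bound in Theorem 6(b).** Assume $M^*<N$ and put $M=M^*+1$, so one condition in (2) fails.

If the label condition fails, choose $\min\{M,n_y\}$ subgraphs labeled $y$. Flip one pair outside $\mathcal E_k$ in each of their buckets, and give them the runner-up label. This scenario has negative margin and size at most $M$.

Otherwise $s_l-s_{h_M}<2M$. Let $D$ be the $d$ worst edges of $\mathcal E_k$, and let $R$ be the $d$ best pairs of $\bar{\mathcal E}_M\cup(\mathcal E\setminus\mathcal E_k)$. Select the indices of the buckets that meet $R$. For each $e\in D$, also select $\min\{2M,n_e\}$ indices whose ballots contain $e$.

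Insert the non-edges of $R$. In every selected bucket that is still untouched, flip one pair outside $\mathcal E_k\cup R$, which is possible because buckets have more than $2k$ pairs. This uses at most $d+2dM$ flips. Give each selected subgraph $H$ the response $(y,H\setminus D)$. It is admissible because $(1-\gamma)|H|\ge8\xi|P_i|\ge d$.

Every pair of $R$ keeps all its votes and now has at least one. Every edge of $D$ either loses at least $2M$ votes or has none left. So (4) holds, and $M^{(0)}<d+2dM=2dM^*+3d$.

**Lower bound in Theorem 6(b).** Let $\mathcal E=W=\mathcal E_k\cup R$ consist of $k+d$ pairs in distinct buckets. Put $a=\lceil(1-\xi)q\rceil$ and $w=\lfloor\xi q/d\rfloor\ge1$. By Lemma 10, we can give $a$ clean votes to each edge of $\mathcal E_k$ and $a-w$ to each edge of $R$. All fillers have fewer votes. Thus $w-1<s_l-s_{h_M}<w+1$ for every $M$, and $w/2-1\le M^*\le w/2$.

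Suppose a depth-$0$ scenario of size $M<dw-2d^2\chi$ has negative margin. Since $M<\xi q$, the label is unchanged and no filler overtakes an edge of $\mathcal E_k$. So (4) holds for our set $R$ and some $D$. Pairing $D$ with $R$ shows that the absolute vote changes on $D\cup R$ sum to at least $dw$.

Let $\omega_i$ be the number of pairs of $D\cup R$ whose bucket index lies in $S_i\cup\{i\}$. The same sum is at most

$$\sum_{i:X_i\ne\emptyset}\omega_i\le M+\sum_i\binom{\omega_i}2\le M+\binom{2d}2\chi<dw.$$

This is a contradiction, so $M^{(0)}\ge dw-2d^2\chi-1\ge2dM^*-2d^2\chi-1$. ∎

**Theorem 6(c).** By averaging, some index $j$ lies in $S_i$ for all $i$ in a set $I$ of size $q$. Let $\mathcal E=W=\mathcal E_k\cup R$ consist of $k+d$ pairs of $B_j$. Choose disjoint $I_0,I_1\subseteq I$ with $|I_0|=\lfloor\xi q\rfloor$ and $|I_1|=|I_0|-(2u-1)$. Apply Lemma 10 with the following sets, which do not depend on $X$:

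$$Z_i=\begin{cases}\mathcal E_k&i\in I_0,\\R&i\in I_1,\\W&i\in I\setminus(I_0\cup I_1),\\\emptyset&i\notin I.\end{cases}$$

Under every attack, the edges of $\mathcal E_k$ have $q-|I_1|$ votes, the pairs of $R$ have $2u-1$ fewer, and the fillers have fewer still. Hence $M^*=u-1$, and

$$\mu^*(M)>2u-2\quad\text{for all }M.\tag{8}$$

It follows that $M^*_\lambda=N$, and Theorem 4(b) gives $M^{(r)}\ge(r+1)u-1$.

For the reverse inequality, flip $r+1$ pairs in each of $u$ buckets with indices in $I_0$, and replace $Z_i$ by $R$ on the resulting subgraphs. Every edge of $R$ then leads every edge of $\mathcal E_k$ by one vote, so this scenario has negative margin. ∎

**Theorem 7.** The upper bound follows from Theorem 4, because $2/(t+1)\le\varepsilon$.

For the lower bound, note that $t\ge1$ and $t\varepsilon<2$. Put $u=\lceil2/(2-t\varepsilon)\rceil$ and $M=tu$, so that $\varepsilon M\le2u-2$. Assume $\xi q\ge2u$ and $b\ge2t$, and take the input just constructed. By (8), the certificate must output at least $M$ with probability at least $2/3$.

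Now choose $u$ distinct indices of $I_0$ uniformly at random, and a uniformly random $t$-subset $X_i\subseteq B_i$ for each. Modify the explainer only on the $u$ graphs $H_i(X_i)$, replacing $Z_i$ by $R$. The attack $\bigcup_iX_i$ has size $M$ and succeeds. On every modified input, the certificate therefore outputs at least $M$ with probability at most $1/3$.

Run the certificate on both inputs with the same random bits. The runs agree unless the run on the original input calls a modified graph. By separation, any fixed graph is modified with probability at most $u/\big(|I_0|(b/2t)^t\big)$. So if the certificate makes at most $Q$ calls, then

$$Q\ge\frac{\lfloor\xi q\rfloor}{3u}\Big(\frac b{2t}\Big)^t=\Omega(Tb^t).\qquad∎$$

### A.5 Proofs of Theorem 8 and Theorem 6(a)

Call a graph *$(K,\rho)$-sparse* if every $K$ vertices span at most $\rho\binom K2$ edges. By averaging, every larger vertex set then has density at most $\rho$ too. We use three published results.

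- **(H1)** Under Almost-ETH, for every fixed $\rho>0$, no polynomial-time algorithm given a graph and $K$ distinguishes graphs with a $K$-clique from $(K,\rho)$-sparse graphs. This is a special case of Manurangsi (2026, Theorem 1).
- **(H2)** Under Almost-ETH, for every $\delta>0$, 3SAT with $\ell$ clauses has no $O(2^{\ell^{1-\delta}})$-time algorithm (Manurangsi, 2026, Lemma 4).
- **(H3)** For some constant $\rho_0<1$, a $2^{\tilde O(\sqrt\ell)}$-time reduction maps 3SAT formulas with $\ell$ clauses to a graph and an integer $K$. Satisfiable formulas give a $K$-clique, and unsatisfiable ones give a $(K,\rho_0)$-sparse graph (Braverman et al., 2017, Theorem 2.11, Section 3.1 and Theorem 4.1). This reduction is unconditional.

**Lemma 11.** *Given a graph $\Gamma$ on $[m]$ and $2\le K\le m$, one can construct in polynomial time a certification input such that:*

1. *$M^*_\lambda<K$ if and only if $\Gamma$ has a $K$-clique;*
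2. *if $\Gamma$ is $(K,\rho)$-sparse, then $\mu^*(K)>\max\{(4-10\rho)K-6,\ (2-2\rho)K-4\}$;*
3. *$M^*<K$.*

*Proof. Design.* Put $k=m$ and $d=K$. Choose $T=O(m)$ with $4m/\xi\le q\le T-3$. Take the least number of nodes with $N\ge T\lceil4m/\xi\rceil$, and split the pairs as evenly as possible. Let

$$J_i=\{i-\lfloor q/2\rfloor,\dots,i+\lceil q/2\rceil\}\pmod T,\qquad S_i=J_i\setminus\{i\}.$$

Each index lies in exactly $q$ sets $S_i$. For $i\ne j$, the set $J_i\setminus J_j$ is nonempty and excludes $j$. If it contains $i$, it also contains $i-1$ or $i+1$, because the complement of $J_j$ is an arc of at least two indices. So the design is separated and balanced.

We have $[m]\subseteq J_v$ for every $v\in[m]$. At least $q-2m$ indices $i\notin[m]$ also satisfy $[m]\subseteq J_i$. Call these indices *passive*.

*Votes.* For $v\in[m]$, choose distinct pairs $e_v,w_v\in B_v$, and let $W$ be the set of these $2m$ pairs. Put $\mathcal E=\mathcal E_k=\{e_1,\dots,e_m\}$, and call the non-edges $w_v$ *rivals*. Write $\Gamma[v]$ for the closed neighborhood of $v$. For $v\in[m]$, define

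$$O_v=\{e_u:u\in\Gamma[v]\}\cup\{w_u:u\notin\Gamma[v]\},\qquad Z_v(X_v)=\begin{cases}O_v&w_v\notin X_v,\\W\setminus O_v&w_v\in X_v.\end{cases}$$

For every attack, $Z_v(X_v)\subseteq H_v(X)$.

Put $a=q-2m$. Give the passive indices constant sets $Z_i$ so that each $e_u$ has $a$ clean votes and each rival has $a-2K+1$. This is possible because each pair needs between $a-3m\ge0$ and $a$ further votes. Set all remaining $Z_i=\emptyset$ and apply Lemma 10. Fillers have at most $q-12m=a-10m$ votes. The explainer has a polynomial-size circuit: it identifies $i$ from the padding and, for $i\in[m]$, tests whether $w_i$ is present.

Consider an attack $X$ with $|X|\le K$, and let $S=\{v:w_v\in X\}$. Put $\Delta_u=2|S\cap\Gamma[u]|-|S|$. The votes after the attack are

$$n_{e_u}=a-\Delta_u\ge a-K,\qquad n_{w_u}=a-2K+1+\Delta_u.\tag{9}$$

The label margin exceeds $q\ge4K$. If $|S|<K$, then any $d$ present edges outside $\mathcal E_k$ include a filler, so $\mu_g(X)>10m-K-1\ge4K$.

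It remains to treat $|S|=K$. The present edges outside $\mathcal E_k$ are then exactly the $K$ inserted rivals, and the $d$-th best is the worst of them.

*Claim 1.* If $S$ is a clique, then $\Delta_u=K$ for all $u\in S$. By (9), all inserted rivals beat all $e_u$ with $u\in S$, so the attack succeeds. Otherwise some $u\in S$ has $\Delta_u\le K-2$. Its rival has at most $a-K-1$ votes, so the attack fails.

*Claim 2.* Some $u\in S$ has $|S\cap\Gamma[u]|\le1+\rho K$. The worst inserted rival therefore has at most

$$a-3K+2\rho K+3\tag{10}$$

votes. Let $D\subseteq[m]$ index the $K$ worst edges of $\mathcal E_k$. The set $D\cup S$ has between $K$ and $2K$ vertices, so it spans at most $2\rho K^2$ edges of $\Gamma$. Hence

$$\sum_{u\in D}|S\cap\Gamma[u]|\le K+4\rho K^2.$$

By (9) and averaging, the best edge indexed by $D$ has at least $\max\{a+K-8\rho K-2,\ a-K\}$ votes. This is the $\lambda$-th best edge of $\mathcal E_k$. Subtracting (10), and less than one for tie-breaking, gives the claim.

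*Claim 3.* The pair $h_K$ is a rival, so $s_l-s_{h_K}<2K$. Since $s_{h_M}$ is nondecreasing in $M$, the condition in (2) fails for all $M\ge K$. ∎

**Theorem 8.** Part (a) follows from Claim 1 and the NP-hardness of Clique. In (b) and (c), instances with $K$ below a constant are solved by brute force, so we may assume that $K$ is large.

For (b), put $\rho=(4-\varepsilon)/20$. If $\Gamma$ has a $K$-clique, a sound certificate is less than $K$. If $\Gamma$ is $(K,\rho)$-sparse and $K\ge12/(4-\varepsilon)$, then $\mu^*(K)>\varepsilon K$, so an $\varepsilon$-complete certificate is at least $K$. A polynomial-time certificate would thus contradict (H1).

For (c), put $\varepsilon_0=1-\rho_0$. If $\Gamma$ is $(K,\rho_0)$-sparse and $K\ge4/\varepsilon_0$, then $\mu^*(K)>2\varepsilon_0K-4\ge\varepsilon_0K$. So the certificate decides the instances of (H3), for which $\log n=\tilde O(\sqrt\ell)$. We may take $\delta<1$. Time $n^{O((\log n)^{1-\delta})}$ would then solve 3SAT in time $2^{\tilde O(\ell^{1-\delta/2})}$, contradicting (H2). ∎

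**Theorem 6(a).** Suppose $\mu^*(M)>4M$. Then $\mu_f(\emptyset)>2M$. The attack $X=\bar{\mathcal E}_M$ changes each score by at most $M$, so in terms of the clean scores,

$$4M<\mu_g(X)\le s_l-s_{h_M}+2M.$$

Both conditions in (2) hold, and $M^*\ge M$.

For sharpness, apply Lemma 11 to an edgeless graph with $m=K$ and $\rho=0$. Then $M^*<K$ and $\mu^*(K)>4K-6$. For any $\varepsilon<4$, this margin exceeds $\varepsilon K$ once $K$ is large. ∎

## B Pseudo Code of ProbeCert

**Input:** graph $G$, design, base models $f,g$, and parameters $\gamma,k,\lambda,r$.

1. Run XGNNCert to obtain $y$ and $\mathcal E_k$.
2. Record the response to every probe of depth $r$.
3. For each $c\ne y$, compute the least size of a scenario in which $c$ beats $y$.
4. For each $(D,R)$, use (5) to compute the least size of a scenario satisfying (4).
5. Return the least size from steps 3 and 4 minus one, or $N$ if there is none.

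For large $d$, replace steps 4 and 5 by the acceptance test of Appendix A.2.

## C Discussion

**Scope of the lower bounds:** Like the guarantee of Li et al. (2025), our statements range over all base classifiers and all explainers that output edge importances, with ties allowed. A certificate that exploits a particular architecture may do better. Theorems 6(b,c) and 7 hold on every balanced design, including the random one. Theorem 8 and the sharpness claim in Theorem 6(a) use the cyclic design of Lemma 11, and we do not claim the constant $4$ for random designs.

**Practical cost:** The probes are independent and can be evaluated in parallel. The exponents in Theorems 4(d) and 5 have not been optimized, and a direct implementation will be expensive beyond small $d$.
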